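# In Bayesian Persuasion, Three Mediators Can Approximate Any Menu That Allows Silence, and Two Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender reaches a receiver through a chain of mediators, each of whom may garble what she hears. The experiments that cross the chain intact form the sender's menu, and we ask which menus are possible. For a finite state space and a fixed full-support prior, every set of experiments containing the uninformative one can be approximated, in the Hausdorff distance, by the menu of three mediators with continuous indirect utilities. Hence, up to an arbitrarily small error, longer chains produce no new menus. The number three is sharp, even if one only wants to approximate the sender's value as a function of her utility.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow [9]), the sender may use any experiment. In practice her choice is often narrowed by the people who relay her message. An analyst's report passes through managers, and a trial result passes through a sponsor and an editor. Each of them can withhold something, so only certain experiments arrive as they were sent.

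Arieli, Babichenko, and Sandomirskiy [1] model this situation as a chain
$$S\to M_1\to\dots\to M_n\to R,$$
in which the sender and then each mediator commit to a policy. They describe by a recursion the set of experiments that no mediator wants to garble, and express the sender's value as a maximum over this set. We call the set the *menu* of the chain. With one mediator, whether an experiment is on the menu depends only on which posteriors it induces. With two, an example in [1] shows that the probabilities of the posteriors also matter and that the menu may be disconnected.

So the second mediator makes new kinds of menus possible. Does the third? Does the hundredth? Is there a property that all menus share? We answer these questions up to approximation, for a finite state space, a fixed full-support prior, and arbitrary continuous indirect utilities.

For $n=2$, menus are still restricted. Take any experiment $\mu$ whose posterior has a density. Two mediators cannot confine the sender, even approximately, to a choice between $\mu$ and silence. If they pass something close to $\mu$, they also pass something far from every lottery between $\mu$ and silence (Theorem 3.2).

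For $n=3$, the only restriction left is that silence is on the menu. Every set of experiments containing the uninformative one is a limit of three-mediator menus (Theorem 4.1). The set need not be convex, connected, or closed under garbling. Once the precision is fixed, the same last two mediators serve for all sets. The construction does not depend on how the mediators break ties, and it survives small changes in their utilities.

It follows that the menu of any chain can be approximated by the menu of a chain of length three. It also follows that the sender's value, viewed as a function of her utility, can approach any sublinear functional lying between her no-information payoff and her value without mediators.

### 1.1 Related work

**Chains of mediators.** The recursion defining the menu is due to [1] and, independently, to Mahzoon [13]. Both papers derive the menu from given utilities; we study the inverse problem. The closest precedent for a short chain doing the work of a long one is in [13]. In the binary-action games solved there, a few pivotal mediators determine the outcome, and the receiver can gain by appending one or two mediators. Our three mediators are constructed rather than selected from the original chain, and the action set is unrestricted. We use the support criterion for one mediator from [1], which builds on Lipnowski, Mathevet, and Wei [12]. Li and Norman [11] study the opposite game, in which each player can only add information.

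**Constrained persuasion.** Constraints on experiments are usually primitives of the model. Examples are capacity limits (Le Treust and Tomala [10]), moment constraints (Doval and Skreta [6]), and a bound on the number of signals (Aybas and Turkel [2]). In Ichihashi [8], a designer caps the sender's information. Our theorem shows that any constraint permitting silence can arise, approximately, from the incentives of three intermediaries.

**Anything-goes theorems.** Our question is modeled on the inverse problems for excess demand (Debreu [5]), equilibrium prices (Mas-Colell [14]), and Nash equilibria (Datta [4]). The proofs are unrelated.

## 2 Model

We use the model of [1]. The set of states $\Omega$ is finite with $|\Omega|\ge2$, and the prior $p\in\Delta(\Omega)$ is fixed and has full support. An *experiment* is a distribution of posteriors $\mu\in\Delta(\Delta(\Omega))$ with mean $p$. Let $X$ be the set of experiments, and $X(Z)$ the set of those supported on $Z$. The point mass $\delta_p$ is *silence*. We write $\mu[v]$ for $\int v\,d\mu$.

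We write $\nu\preceq\mu$, and call $\nu$ a *garbling* of $\mu$, if there are random variables $y\sim\nu$ and $q\sim\mu$ with $\mathbb E[q\mid y]=y$. The sender publicly commits to a signaling policy, and then $M_1,\dots,M_n$ do so in turn. By Blackwell's theorem [3], a mediator whose incoming signal induces $\mu$ can pass on exactly the garblings of $\mu$. The experiment $\sigma$ that reaches the receiver is the *outcome*. It gives $\sigma[v_S]$ to the sender and $\sigma[v_i]$ to $M_i$.

### 2.1 Menus and technical assumptions

The indirect utilities $v_S,v_1,\dots,v_n$ are continuous functions on $\Delta(\Omega)$ and are otherwise arbitrary. Every such profile arises when the receiver reports her posterior under a quadratic scoring rule and the other agents care only about the report.

**Definition 2.1.** The *menu* of the empty chain is $X$. The menu $\mathcal M(v_1,\dots,v_n)$ consists of those $\mu\in\mathcal M(v_2,\dots,v_n)$ such that
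$$\mu[v_1]\ge\nu[v_1]\quad\text{for all }\nu\in\mathcal M(v_2,\dots,v_n)\text{ with }\nu\preceq\mu .$$

This is the set $\mathcal M_1$ of [1], restricted to the prior $p$. It always contains $\delta_p$. Following [1, Theorem 4.2], the sender's *value* is the supremum of $\mu[v_S]$ over the menu. We do not assume that menus are closed or that exact equilibria exist. Appendix C analyzes the $\varepsilon$-equilibria of our construction directly.

A closed set of beliefs is *affine dominating* for $h$ if $\tau[h]\ge h(\int q\,d\tau)$ for every probability measure $\tau$ on it.

**Lemma 2.2** ([1, Lemma C.5]). *For continuous $h$, an experiment belongs to $\mathcal M(h)$ if and only if its support is affine dominating for $h$.*

The distance $d(\mu,\nu)$ is the minimum of $\mathbb E|q-y|$ over couplings of $q\sim\mu$ and $y\sim\nu$. It metrizes weak convergence and makes $X$ compact. The Hausdorff distance between subsets of $X$ is denoted by $d_H$.

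## 3 Two Mediators

Two mediators can impose a floor on informativeness. The following example isolates a mechanism present in [1, Example 4.3].

**Example 3.1** (A floor). Fix $r>0$ and $c>r^2$. The last mediator has utility $h(q)=\min\{|q-p|,r\}$. The first has utility
$$g(q)=\begin{cases}c-(c-r^2)\,|q-p|/r,&|q-p|\le r,\\ |q-p|^2,&|q-p|\ge r.\end{cases}$$
Every experiment that avoids the open ball of radius $r$ around $p$ maximizes $h$, and so belongs to $\mathcal M(h)$. A point of the open ball and a point outside the closed ball are not affine dominating for $h$. Hence all other members of $\mathcal M(h)$ are supported on the closed ball, where $g$ has its unique maximum at $p$. Since garbling reduces variance,
$$\mathcal M(g,h)=\{\delta_p\}\cup\big\{\mu\in X:\ \mu(|q-p|<r)=0,\ \ \mu[\,|q-p|^2]\ge c\big\}.$$

Can two mediators also impose a ceiling that meets the floor, leaving a single informative experiment? In general they cannot. Let $I_\mu=\{t\mu+(1-t)\delta_p:0\le t\le1\}$.

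**Theorem 3.2.** *Let $\mu\in X$ have a density with respect to Lebesgue measure on $\Delta(\Omega)$. There is $\eta>0$ such that every two-mediator menu containing an experiment within $\eta$ of $\mu$ also contains an experiment at distance more than $\eta$ from $I_\mu$.*

The proof is in Appendix B. It starts from a menu item near $\mu$ and reweights its moderate posteriors, keeping the mean fixed and the variance nearly fixed. The last mediator does not object, because the support is unchanged. The first mediator weakly gains from either this reweighting or the opposite one. Neither gives her a new, substantially less informative garbling near $I_\mu$. So she either passes the reweighted experiment or replaces it with another one far from $I_\mu$.

The restriction is visible in the sender's value.

**Corollary 3.3.** *For $\mu$ as in Theorem 3.2, no sequence of two-mediator chains has values converging to $\max\{v_S(p),\mu[v_S]\}$ for every continuous $v_S$.*

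*Proof.* Along such a sequence, every limit $\sigma$ of menu items satisfies $\sigma[v]\le\max\{v(p),\mu[v]\}$ for all continuous $v$. By separation, $\sigma\in I_\mu$, so the menus eventually lie within $\eta$ of $I_\mu$. The only member of $I_\mu$ with the variance of $\mu$ is $\mu$ itself. Hence items that are asymptotically optimal for $v_S=|q-p|^2$ converge to $\mu$. This contradicts Theorem 3.2. ∎

## 4 More Than Two Mediators

**Theorem 4.1.** *For every $\eta>0$ there are continuous utilities $g$ and $h$ with the following property. For every set $K\subset X$ containing $\delta_p$, there is a continuous utility $f$ such that*
$$d_H\big(\mathcal M(f,g,h),\,K\big)\le\eta .$$

Appendix C proves a stronger version that covers all subgame perfect $\varepsilon$-equilibria for small $\varepsilon$, with no rule for breaking ties. That version also applies to a receiver with finitely many actions.

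**Example 4.2** (All or nothing). Let the state be binary, $p=1/2$, and $\mu$ uniform on $[0,1]$. Three mediators can restrict the sender to small neighborhoods of $\mu$ and $\delta_p$, with an item available in each. They then garble both full revelation and the even lottery between $\mu$ and silence. By Theorem 3.2, two mediators cannot achieve this.

The example also shows that approximation is unavoidable, however long the chain. Suppose a menu contains an experiment with full support on $\Delta(\Omega)$. By Lemma 2.2, the last mediator's utility is convex, so she passes everything. Repeating the argument along the chain shows that the menu is $X$.

Applying Theorem 4.1 to a set that is itself a menu gives the following.

**Corollary 4.3.** *For every chain and every $\eta>0$, some three-mediator chain has a menu within $\eta$ of the original one. The two values then differ by at most $\eta$ for every $1$-Lipschitz $v_S$. The statement about menus is false with two mediators in place of three.*

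For the last claim, take $\mu$ and $\eta$ from Theorem 3.2 and a three-mediator menu within $\eta/3$ of $\{\delta_p,\mu\}$. No two-mediator menu is within $\eta/3$ of it.

We can also describe all limits of values. Let $\operatorname{cav}[v](p)=\max_{\mu\in X}\mu[v]$. A functional is *sublinear* if it is subadditive and positively homogeneous.

**Corollary 4.4.** *Let $n\ge3$. A functional $V$ on the continuous functions on $\Delta(\Omega)$ is a pointwise limit of values of $n$-mediator chains if and only if it is sublinear and*
$$v_S(p)\le V(v_S)\le\operatorname{cav}[v_S](p)\quad\text{for all }v_S .$$
*For $n=2$ these conditions are not sufficient.*

*Proof.* Every value has these properties, and limits preserve them. Conversely, by the Hahn–Banach theorem, $V$ is the maximum over the set $K$ of linear functionals below it. The upper bound forces each of these to be positive and to agree with evaluation at $p$ on affine functions. Thus $K\subset X$, and the lower bound gives $\delta_p\in K$. Apply Theorem 4.1, adding mediators with constant utilities if $n>3$. The last claim is Corollary 3.3. ∎

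### 4.1 How three mediators enforce a menu

We approximate $K$ by finitely many targets $\mu_j$. To target $j$ we attach two rare signals, with posteriors $s_j$ and $r_j$ close to a vertex of the simplex. They lie on a line in the order
$$s_1<\dots<s_m<r_1<\dots<r_m .$$
The posterior $s_j$ serves as a label: an experiment that uses it claims to be $\mu_j$.

The first mediator imposes a floor that depends on the label. She prefers silence unless the experiment carries some label $j$ and scores about as high as $\mu_j$ on a strictly convex index of informativeness.

The second mediator imposes the ceiling. If an experiment with label $j$ meets the floor but is far from $\mu_j$, then it has a binary garbling, with posteriors $a<b$, that $\mu_j$ does not have. We give the second mediator a prize for inducing $b$, so she garbles such an experiment.

The third mediator sets the price of the prize. She passes $b$ only if there is essentially no other posterior between $a$ and $r_j$. The target $\mu_j$ cannot be garbled in this way.

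The main difficulty is that another target $\mu_i$ may well allow such a garbling, so the ceiling for one target threatens the others. The order of the rare signals resolves this. To collect a prize with label $j$, the second mediator must erase $s_i$ if $i>j$, and $r_i$ if $i<j$. We make each of these losses larger than the prize.

Several questions remain open. Which sets are limits of two-mediator menus? Does every added mediator enlarge the family of *exact* menus? Which menus can a single chain produce at different priors? Our utilities are very steep, and we do not know how many actions the receiver needs to reach a given precision.

## A Garblings and Best Replies

We use the following standard facts, both on $\Delta(\Omega)$ and on $[0,1]$.

- **(G1)** The relation $\preceq$ is a closed partial order. We have $\nu\preceq\mu$ if and only if $\nu[\varphi]\le\mu[\varphi]$ for all continuous convex $\varphi$. It suffices to check maxima of finitely many affine functions. On $[0,1]$, given equal means, it suffices to check the functions $(z-c)^+$.
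- **(G2)** A garbling of $\mu$ is supported on the convex hull of the support of $\mu$. If it has the same variance as $\mu$, it equals $\mu$.
- **(G3)** If a distribution on $[0,1]$ has its mean in $(a,b)$ and no mass there, then the distribution on $\{a,b\}$ with the same mean is a garbling of it. This holds because a convex function lies above its extended chord outside $(a,b)$.

For an affine map $x:\Delta(\Omega)\to[0,1]$, let $\mu^x$ be the law of $x(q)$ under $\mu$.

**Lemma A.1.**

*(a) If $\nu\preceq\mu$ and $\mu_k\to\mu$, there are $\nu_k\preceq\mu_k$ with $\nu_k\to\nu$.*

*(b) The garblings of $\mu^x$ are exactly the laws $\nu^x$ with $\nu\preceq\mu$.*

*(c) Suppose $\mu$ has finite support on which $x$ is injective. If $\nu\preceq\mu$ and $\nu\ne\mu$, then $\nu[x^2]<\mu[x^2]$.*

*Proof.* (a) Place $q_k\sim\mu_k$, $q\sim\mu$, and $y\sim\nu$ on one space so that $\mathbb E|q_k-q|=d(\mu_k,\mu)$ and $\mathbb E[q\mid y]=y$. Let $\nu_k$ be the law of $\mathbb E[q_k\mid y]$. Then $\nu_k\preceq\mu_k$ and $d(\nu_k,\nu)\le d(\mu_k,\mu)$.

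(b) Affine maps preserve martingales, which gives one inclusion. Conversely, given $\tau\preceq\mu^x$, couple $y\sim\tau$ and $q\sim\mu$ so that $\mathbb E[x(q)\mid y]=y$. The law $\nu$ of $\mathbb E[q\mid y]$ satisfies $\nu\preceq\mu$ and $\nu^x=\tau$.

(c) Let $y\sim\nu$ and $q\sim\mu$ with $\mathbb E[q\mid y]=y$. Then $\mu[x^2]-\nu[x^2]=\mathbb E(x(q)-x(y))^2$. If this vanishes, then $q$ is a function of $y$, and so $q=y$. ∎

Fix continuous $f,g,h$. Let $\mathrm{BR}(\nu)$ be the set of garblings of $\nu$ that maximize the expectation of $h$. It is nonempty and contained in $\mathcal M(h)$, and $\nu\in\mathcal M(h)$ if and only if $\nu\in\mathrm{BR}(\nu)$.

We need a closed set containing $\mathcal M(g,h)$. As in Harris [7], we evaluate each deviation at its least favorable continuation:
$$\mathcal C=\big\{\sigma\in\mathcal M(h):\ \text{for every }\nu\preceq\sigma\text{ there is }\nu'\in\mathrm{BR}(\nu)\text{ with }\nu'[g]\le\sigma[g]\big\}.$$

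**Lemma A.2.**

*(a) Let $\nu_k\to\nu$ and $\varepsilon_k\to0$, and let $\nu_k'$ be $\varepsilon_k$-optimal for $h$ among the garblings of $\nu_k$. Then every limit point of $(\nu'_k)$ lies in $\mathrm{BR}(\nu)$.*

*(b) The sets $\mathcal M(h)$ and $\mathcal C$ are closed, and $\mathcal M(g,h)\subset\mathcal C$.*

*(c) Every $\nu\in\mathcal M(g,h)$ has a garbling $\sigma\in\mathcal M(f,g,h)$ with $\sigma[f]\ge\nu[f]$.*

*Proof.* (a) A limit point is a garbling of $\nu$ by (G1). It is optimal because, by Lemma A.1(a), every garbling of $\nu$ is a limit of garblings of $\nu_k$.

(b) Part (a) with $\nu'_k=\nu_k$ shows that $\mathcal M(h)$ is closed. Let $\sigma_k\in\mathcal C$ converge to $\sigma$, and let $\nu\preceq\sigma$. Take $\nu_k\preceq\sigma_k$ converging to $\nu$, and $\nu'_k\in\mathrm{BR}(\nu_k)$ with $\nu_k'[g]\le\sigma_k[g]$. A limit point $\nu'$ lies in $\mathrm{BR}(\nu)$ and has $\nu'[g]\le\sigma[g]$. Hence $\sigma\in\mathcal C$. The inclusion follows from $\mathrm{BR}(\nu)\subset\mathcal M(h)$.

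(c) Put $\sigma_1=\nu$. Given $\sigma_k\in\mathcal M(g,h)$, let $F_k$ be the supremum of $\sigma'[f]$ over its garblings $\sigma'\in\mathcal M(g,h)$. Choose such a garbling $\sigma_{k+1}$ with
$$\sigma_{k+1}[f]\ge\max\{\sigma_k[f],\,F_k-1/k\}.$$
Let $\sigma$ be a limit point of the sequence. Then $\sigma\in\mathcal M(h)$, $\sigma[f]\ge\nu[f]$, and $\sigma\preceq\sigma_k$ for all $k$.

If $\sigma'\preceq\sigma$ lies in $\mathcal M(h)$, then $\sigma'[g]\le\sigma_k[g]$ for all $k$, so $\sigma'[g]\le\sigma[g]$. Thus $\sigma\in\mathcal M(g,h)$. If $\sigma'\preceq\sigma$ lies in $\mathcal M(g,h)$, then $\sigma'[f]\le F_k\le\sigma[f]+1/k$ for all $k$. Thus $\sigma\in\mathcal M(f,g,h)$. ∎

## B Proof of Theorem 3.2

Interiors, half-spaces, and polynomials are taken in the affine hull of $\Delta(\Omega)$. We use a theorem of Ranga Rao [15, Theorem 4.2]: if probability measures $\sigma_k$ on a Euclidean space converge weakly to an absolutely continuous $\mu$, then $\sigma_k(C)\to\mu(C)$ uniformly over measurable convex sets $C$.

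Let $D$ be the convex hull of the support of $\mu$. Its interior has full measure and contains $p$. Put $B=p+\lambda(D-p)$, with $\lambda<1$ so close to $1$ that the interior of $B$ has positive measure.

There is $\kappa>0$ such that every closed half-space whose boundary meets $B$ has $\mu$-measure at least $\kappa$. Otherwise, compactness and Fatou's lemma would give a null open half-space whose boundary meets $B$. This is impossible because $B$ lies in the interior of $D$.

The next lemma says that changing an experiment inside $B$ creates no new garblings near a point of $I_\mu\setminus\{\mu\}$.

**Lemma B.1.** *Let $\sigma_k,\sigma_k'\in X$ agree outside $B$, and let $\sigma_k\to\mu$. Suppose $\nu_k\preceq\sigma'_k$ and $\nu_k\to t\mu+(1-t)\delta_p$ with $0\le t<1$. Then $\nu_k\preceq\sigma_k$ for all large $k$.*

*Proof.* We show that, for large $k$, the inequality $\nu_k[\varphi]\le\sigma_k[\varphi]$ holds simultaneously for all maxima $\varphi$ of finitely many affine functions. After subtracting an affine function, we may assume $\varphi\ge0=\varphi(p)$.

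If $\varphi$ vanishes on $B$, then $\nu_k[\varphi]\le\sigma'_k[\varphi]=\sigma_k[\varphi]$ for every $k$. Otherwise, scale so that $\max_B\varphi=1$ and write
$$\varphi=(\varphi-1)^++\chi,\qquad\chi=\min\{\varphi,1\}.$$
The first term is convex and vanishes on $B$, so it satisfies the inequality for the same reason. It remains to treat $\chi$, which has three properties.

1. We have $\mu[\chi]\ge\kappa$. Indeed, an affine function supporting $\varphi$ at a maximizer over $B$ is at least $1$ on a half-space whose boundary meets $B$.
2. We have $\chi(q)\le|q-p|/r$, where $r$ is the radius of a ball around $p$ contained in $B$. This follows from convexity inside the ball and from $\chi\le1$ outside it.
3. If $\alpha_k\to\mu$, then $\alpha_k[\chi]\to\mu[\chi]$ uniformly in $\varphi$. This follows from Ranga Rao's theorem, since $\alpha_k[\chi]=\int_0^1\big(1-\alpha_k(\varphi\le u)\big)\,du$.

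Generate the limit of $\nu_k$ by tossing a coin with bias $t$, couple it optimally with $\nu_k$, and condition on the coin. This gives $\nu_k=t\nu'_k+(1-t)\nu''_k$ with $\nu'_k\to\mu$ and $\nu''_k\to\delta_p$. (If $t=0$, take $\nu_k'=\mu$.) Hence, uniformly in $\varphi$,
$$\sigma_k[\chi]-\nu_k[\chi]=(1-t)\mu[\chi]+o(1)\ge(1-t)\kappa+o(1),$$
which is positive for large $k$. ∎

*Proof of Theorem 3.2.* Suppose the theorem fails. Then there are menus $\mathcal M(g_k,h_k)$ that lie within $1/k$ of $I_\mu$ and contain experiments $\sigma_k\to\mu$.

Take a continuous $w\ge0$ that vanishes outside $B$ and has $\mu[w]>0$. Since $\mu$ has a density, no nonzero polynomial is null in $L^2(w\mu)$. Choose a nonzero polynomial $Q$ that is orthogonal in this space to all polynomials of degree at most two, scaled so that $|wQ|\le1/2$.

Let $Q_k$ be $Q$ minus its projection onto the affine functions in $L^2(w\sigma_k)$. The Gram matrices of the affine functions converge to a nonsingular matrix, and their inner products with $Q$ tend to zero. So $Q_k\to Q$ uniformly on the simplex.

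For large $k$, both measures $(1\pm wQ_k)\sigma_k$ are experiments with the same support as $\sigma_k$. By Lemma 2.2, they belong to $\mathcal M(h_k)$. Their average is $\sigma_k$. Passing to a subsequence and changing the sign of $Q$ if necessary, we may assume that
$$\sigma'_k=(1+wQ_k)\sigma_k\quad\text{satisfies}\quad\sigma'_k[g_k]\ge\sigma_k[g_k].$$

The limit $\mu'=(1+wQ)\mu$ differs from $\mu$ and has the same variance. Therefore $\mu'\notin I_\mu$, and $\mu\not\preceq\mu'$ by (G2). In particular, $\sigma_k'\notin\mathcal M(g_k,h_k)$ for large $k$.

Let $\nu_k$ maximize the expectation of $g_k$ over the compact set of garblings of $\sigma'_k$ in $\mathcal M(h_k)$. Then $\nu_k\in\mathcal M(g_k,h_k)$ and
$$\nu_k[g_k]>\sigma'_k[g_k]\ge\sigma_k[g_k].$$
Along a subsequence, $\nu_k$ converges to some $t\mu+(1-t)\delta_p$. This limit is a garbling of $\mu'$, so $t<1$. By Lemma B.1, $\nu_k\preceq\sigma_k$ for large $k$. The last display then contradicts $\sigma_k\in\mathcal M(g_k,h_k)$. ∎

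## C Proof of Theorem 4.1

An *$\varepsilon$-equilibrium* is a profile of pure strategies of the mediators such that, after every history of policies, the mediator who moves cannot gain more than $\varepsilon$ by choosing another policy. For bounded utilities and $\varepsilon>0$, one exists by backward induction.

**Theorem C.1** (Generalized version of Theorem 4.1). *The utilities in Theorem 4.1 can be chosen so that, in addition, the following hold for some $\varepsilon>0$.*

*(i) In every $\varepsilon$-equilibrium and after every policy of the sender, the outcome is within $\eta$ of $K$.*

*(ii) For every $\mu\in K$ there is an experiment $\hat\mu$ within $\eta$ of $\mu$ such that, in every $\varepsilon$-equilibrium, sending $\hat\mu$ leads to an outcome within $\eta$ of $\mu$.*

If the mediators' utilities are changed by at most $\varepsilon/4$ in the supremum norm, every $\varepsilon/2$-equilibrium of the new game is an $\varepsilon$-equilibrium of the old one. So (i) and (ii) persist. For example, they hold when the receiver picks the nearest point $a$ of a fine finite grid and the mediators receive $f(a)$, $g(a)$, and $h(a)$.

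We prove both theorems with $2\eta$ in place of $\eta$. The set $K$ first appears in Section C.5, after $g$ and $h$ have been fixed.

### C.1 Targets and labels

**Lemma C.2.** *There are an affine map $x:\Delta(\Omega)\to[0,1]$, a finite set of beliefs*
$$Z=A\sqcup\{p\}\sqcup\{s_1,\dots,s_m\}\sqcup\{r_1,\dots,r_m\},$$
*and experiments $\mu_j\in X(A\cup\{s_j\})$ and $\lambda_j\in X(A\cup\{r_j\})$ with $\mu_j(s_j)>0$ and $\lambda_j(r_j)>0$, such that:*

*(a) $x$ is injective on $Z$, takes values in $(0,1)$ there, and*
$$\max x(A\cup\{p\})<x(s_1)<\dots<x(s_m)<x(r_1)<\dots<x(r_m);$$

*(b) every experiment is within $\eta$ of some $\mu_j$;*

*(c) $\mu_i\not\preceq\mu_j$ whenever $i\ne j$.*

*Proof.* Experiments with finite support that lies in the interior of the simplex and avoids $p$ are dense in $X$. To see this, pool each cell of a fine partition to its conditional mean, shrink slightly toward $p$, and split any atom at $p$ in two. Choose an $\eta/2$-net $\mu_1^0,\dots,\mu^0_m$ of $X$ consisting of such experiments, and let $A^0$ be the union of their supports.

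Choose an affine $x$ that maps the simplex onto $[0,1]$ and is injective on $A^0\cup\{p\}$. Let $e$ be a vertex with $x(e)=1$. Place $s_1,\dots,s_m,r_1,\dots,r_m$ in this order on the open segment from $p$ to $e$, with $x(s_1)>\max x(A^0)$. On the same line, on the other side of $p$, choose an interior point $a_0$ with $x(a_0)\notin x(A^0)$. Put $A=A^0\cup\{a_0\}$. This gives (a).

Let $\lambda_j$ be the experiment on $\{a_0,r_j\}$. Obtain $\mu_j$ by mixing $\mu_j^0$ with the experiment on $\{a_0,s_j\}$, giving the latter a small positive weight. Take the weights small enough for (b), and decreasing so fast that $\mu_j[(x-\max x(A))^+]$ strictly decreases in $j$. For $i<j$, this convex function shows that $\mu_i\not\preceq\mu_j$. The atom at $s_j$ shows that $\mu_j\not\preceq\mu_i$. ∎

We call $x(q)$ the *score* of $q$, and use the same symbol for a point of $Z$ and its score. Put $W=\{r_1,\dots,r_m\}$ and $Y=Z\setminus W$. Since $\preceq$ is closed, we can fix $\rho\in(0,\eta)$ such that
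$$\sigma\preceq\sigma',\quad d(\sigma,\mu_i)\le\rho,\quad d(\sigma',\mu_j)\le\rho\quad\Longrightarrow\quad i=j.\tag{1}$$

Define the index $\phi$ on $Z$ by $\phi=x^2$, except that $\phi(s_j)=s_j^2+c_j$, where $c_j>0$ is chosen so that $\mu_j[\phi]=2$. The experiments that the ceiling for label $j$ must exclude form the compact set
$$E_j=\{\sigma\in X(A\cup\{s_j\}):\ \sigma[\phi]\ge2,\ \ d(\sigma,\mu_j)\ge\rho\}.$$

### C.2 Tests

We exclude these experiments by binary garblings. The underlying fact, that two-action problems suffice to compare experiments in one dimension, goes back to Blackwell [3].

For scores $a<p<b$, let $\beta_{a,b}$ be the distribution on $\{a,b\}$ with mean $p$. A *test with label $j$* is a triple $(j,a,b)$ with $0<a<p<b<s_j$ and $\beta_{a,b}\not\preceq\mu_j^x$. An experiment $\sigma\in X(Z)$ *fails* the test if some partition $Y=Y^-\sqcup Y^+$ satisfies
$$\int_{Y^-}(x-a)\,d\sigma<0,\quad\int_{Y^+}(x-b)\,d\sigma>0,\quad\int_Y(x-b)\,d\sigma<0,\quad\int_Y(x-a)\,d\sigma>\frac{p-a}2 .$$
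Failing a given test is an open condition on $X(Z)$.

**Lemma C.3.**

*(a) If $\sigma$ fails $(j,a,b)$, then $\sigma^x$ has a garbling $\tau$ that is supported on $\{a,b\}\cup W$, agrees with $\sigma^x$ on $W$, and has $\tau(b)>(p-a)/2$.*

*(b) There is a finite set $T$ of tests, whose right endpoints $b$ are distinct and lie outside $Z$, such that for each $j$ every $\sigma\in E_j$ fails a test in $T$ with label $j$.*

*Proof.* (a) Leave the mass on $W$ in place. Pooling $Y^-$ and $Y^+$ separately produces one point below $a$ and one above $b$. The conditional mean on $Y$ lies in $(a,b)$, so by (G3) these two atoms can be garbled onto $\{a,b\}$. Finally, $\tau(b)(b-a)=\int_Y(x-a)\,d\sigma$ and $b-a<1$.

(b) Let $\sigma\in E_j$, and suppose that $\sigma^x\preceq\mu_j^x$. Then $\sigma[x^2]\le\mu_j[x^2]$. The convex function $(z-\max x(A))^+$ also gives $\sigma(s_j)\le\mu_j(s_j)$. As $\sigma[\phi]\ge\mu_j[\phi]$, both are equalities. By (G2) and the injectivity of $x$, we get $\sigma=\mu_j$, a contradiction.

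Hence, by (G1), there is $c$ with
$$\sigma[(x-c)^+]>\mu_j[(x-c)^+]\ge(p-c)^+ .$$
The events $\{x\le c\}$ and $\{x>c\}$ therefore both have positive $\sigma$-probability. Let $a^*<p<b^*\le s_j$ be the conditional mean scores on them. Then $\beta_{a^*,b^*}[(z-c)^+]=\sigma[(x-c)^+]$, so $\beta_{a^*,b^*}\not\preceq\mu_j^x$.

Thus $(j,a,b)$ is a test for all $a>a^*$ and $b<b^*$ close enough to $a^*$ and $b^*$. Since $\sigma(Y)=1$, the partition at $c$ shows that $\sigma$ fails each of these tests. The corresponding pairs $(a,b)$ fill a nonempty open set.

For each $j$, fix a countable dense subset of $(0,p)\times(p,1)$, so that all second coordinates, across all $j$, are distinct and lie outside $Z$. Every $\sigma\in E_j$ fails a test with label $j$ drawn from the $j$th subset. By compactness, finitely many such tests suffice. ∎

Let $N$ be the set of $\sigma\in X(Z)$ such that:

- $\sigma(p)=0$;
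- $\sigma(s_j)>0$ for at most one $j$;
- if $\sigma(s_j)>0$, then $\sigma$ fails no test in $T$ with label $j$.

Let $G$ be the set of $\sigma\in X(Z)$ such that $\sigma(s_j)>0$ and $d(\sigma,\mu_j)<\rho$ for some $j$. In $X(Z)$, the set $N$ is closed and $G$ is open.

For some $L>0$, every $\sigma\in N\setminus G$ satisfies $\sigma[\phi]-L\sigma(W)<2-1/L$. Otherwise, letting $L\to\infty$ gives $\sigma\in N\setminus G$ with $\sigma(W)=0$ and $\sigma[\phi]\ge2$. Since $\phi<1$ on $A$, this $\sigma$ puts mass on exactly one $s_j$. It then belongs to $E_j$ and fails a test in $T$ with label $j$, contrary to $\sigma\in N$.

Fix such an $L$. Let $f_0$ be any continuous function on $\Delta(\Omega)$ with $f_0(p)=2-1/L$ and $f_0=\phi-L\mathbf 1_W$ on $Z\setminus\{p\}$. Then $\mu_j[f_0]=2>f_0(p)$ for all $j$, and
$$\sigma\in N\ \text{ and }\ \sigma[f_0]\ge f_0(p)\quad\Longrightarrow\quad\sigma\in G.\tag{2}$$

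### C.3 The third mediator

Call a score *marked* if it is $0$, $1$, a point of $Z$, or an endpoint of a test in $T$. Choose $\theta\in(0,1/4)$ so that distinct marked scores are more than $4\theta$ apart and
$$\beta_{a+2\theta,\,b-\theta}\not\preceq\mu_j^x\quad\text{for all }(j,a,b)\in T.\tag{3}$$
Three kinds of marked scores $y$ receive a *window* $(\ell,u)$:

- the window of $p$ is $(p,1)$;
- the window of $s_j$ is $(s_j,r_j)$;
- for $(j,a,b)\in T$, the window of $b$ is $(a,r_j)$.

Put $\xi=\theta^3$. For each $y$ with a window $(\ell,u)$, erect a symmetric triangular tent with base $[y,y+2\xi]$ and height $\xi(u-y-\theta)$. If $\ell<y$, erect another with base $[y-2\xi,y]$ and height $\xi(y-\ell-\theta)$. Let $\zeta$ be the sum of all the tents. Then $0\le\zeta\le\xi$, and $\zeta$ vanishes at marked scores. Define
$$H(z)=z^2+\zeta(z),\qquad h=H\circ x .$$

**Lemma C.4.**

*(a) Let $B$ be a set of marked scores, none of which lies in the window of another. If $\nu^x$ is supported on $B$, then every $\nu'\in\mathrm{BR}(\nu)$ has $(\nu')^x=\nu^x$.*

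*(b) Each $y$ with a window $(\ell,u)$ has an open neighborhood $U_y\subset(y-\theta,y+\theta)$ with the following property. If $\nu\in\mathcal M(h)$ and the support of $\nu^x$ meets $U_y$, then this support misses $[y+\theta,u-2\theta]$. If $\ell<y$, it also misses $[\ell+2\theta,y-\theta]$.*

*Proof.* We use the fact that the chord of the parabola between $y$ and $z$ has height $w^2+(w-y)(z-w)$ at $w$.

(a) Let $y<z$ be consecutive points of $B$. We claim that $\zeta(w)<(w-y)(z-w)$ for $w\in(y,z)$. This is clear if $\zeta(w)=0$. If $w$ is under the right tent of $y$, whose window is $(\ell,u)$, then $z\ge u$ and
$$\zeta(w)\le(w-y)(u-y-\theta)<(w-y)(z-w),$$
because $2\xi<\theta$. The left tent of $z$ is treated symmetrically. In the remaining case, $w$ is within $2\xi$ of a third marked score, and $(w-y)(z-w)>\theta^2>\xi$. This proves the claim.

Let $\pi$ be the piecewise linear interpolation of $z^2$ on $B$, which is convex. By the claim, $H\le\pi$ on the convex hull of $B$, with equality only on $B$. For $\nu'\preceq\nu$,
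$$\nu'[h]\le(\nu')^x[\pi]\le\nu^x[\pi]=\nu[h].$$
If $\nu'\in\mathrm{BR}(\nu)$, both inequalities are equalities. So $(\nu')^x$ is supported on $B$ and has the same variance as $\nu^x$. By (G2), the two are equal.

(b) Let $z\in[y+\theta,u-2\theta]$ and $w=y+\xi$. At $w$, the chord of $H$ between $y$ and $z$ has height
$$w^2+\xi(z-w)+\frac{\xi\,\zeta(z)}{z-y}\ \le\ w^2+\xi(u-y-2\theta)+\frac{\xi^2}{\theta}\ <\ w^2+\xi(u-y-\theta)=H(w).$$
By compactness, the chord stays strictly below $H(w)$, for all such $z$, when its left endpoint moves to any $y'$ near $y$. So beliefs with scores $y'$ and $z$ are not affine dominating for $h$, and Lemma 2.2 applies. The argument on the left of $y$ is symmetric. ∎

### C.4 The second mediator

Put $\hat\mu_j=(1-t)\mu_j+t\lambda_j$. Take $t\in(0,1)$ so small that, for all $j$:

- $d(\hat\mu_j,\mu_j)<\rho$ and $\hat\mu_j[f_0]>f_0(p)$;
- (3) remains true with $\hat\mu_j$ in place of $\mu_j$;
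- if $j\ge2$, the number $D_j=\hat\mu_j[(x-s_{j-1})^+]-t/\theta$ is positive.

Let $D_{m+1}=\min_j\hat\mu_j[(x-s_m)^+]$, which is positive. Choose $\kappa>0$ with $\kappa\le(p-a)/2$ for every test in $T$. Define the function $\gamma$ and the prizes $P_j$ by
$$\gamma(z)=z^2+\sum_{j=1}^m\frac{2P_j}{D_{j+1}}\,(z-s_j)^+,\qquad P_j=\frac{2\gamma(s_j)}{\kappa}.$$
This is a valid recursion, since $\gamma(s_j)$ involves only $P_1,\dots,P_{j-1}$. The function $\gamma$ is nonnegative and strictly increasing, so $0<P_1<\dots<P_m$.

For each test in $T$, take a continuous $\psi_b:[0,1]\to[0,1]$ that equals $1$ at $b$ and vanishes outside $U_b$. Define
$$\Gamma=\gamma+\sum_{(j,a,b)\in T}P_j\,\psi_b,\qquad g=\Gamma\circ x .$$
The sets $U_b$ are disjoint and miss $Z$, so $\Gamma=\gamma$ on $Z$. From now on, $\mathrm{BR}$ and $\mathcal C$ refer to these $g$ and $h$.

**Lemma C.5.** *For every $i$, we have $\mathrm{BR}(\hat\mu_i)=\{\hat\mu_i\}$, and every other garbling $\nu\in\mathcal M(h)$ of $\hat\mu_i$ has $\nu[g]<\hat\mu_i[g]$. In particular, $\hat\mu_i\in\mathcal M(g,h)$.*

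*Proof.* In $A\cup\{s_i,r_i\}$, only $s_i$ has a window, and this window contains no point of the set. The first claim follows from Lemmas C.4(a) and A.1(c).

Let $\nu\ne\hat\mu_i$ be a garbling of $\hat\mu_i$ in $\mathcal M(h)$. Each term of $\gamma$ is convex, so passing from $\hat\mu_i$ to $\nu$ weakly lowers its expectation. By Lemma A.1(c), the loss on the term $z^2$ is strict. This settles the case where the support of $\nu^x$ meets no $U_b$.

Otherwise, among the tests whose $U_b$ it meets, take one, $(j,a,b)$, with the largest label. The prizes contribute at most $P_j$ to $\nu[g]$. By Lemma C.4(b), the law $\nu^x$ has no mass in $[a+2\theta,b-\theta]$ or in $[s_j,r_j-2\theta]$. There are three cases.

*Case $j=i$.* By (G3), $\beta_{a+2\theta,\,b-\theta}\preceq\nu^x\preceq\hat\mu_i^x$. This contradicts the choice of $t$.

*Case $j>i$.* By (G2), $\nu^x$ is supported on $[0,r_i]$. Since $r_i<r_j-2\theta$, it has no mass above $s_j$, and so $\nu[(x-s_m)^+]=0$. The loss on the last term of $\gamma$ is therefore at least $2P_m>P_j$.

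*Case $j<i$.* All the mass of $\nu^x$ above $s_{i-1}$ lies above $r_j-2\theta>s_m+\theta$. Hence
$$\nu[(x-s_{i-1})^+]\le\frac{\nu[(x-s_m)^+]}{\theta}\le\frac{\hat\mu_i[(x-s_m)^+]}{\theta}\le\frac t\theta .$$
By the definition of $D_i$, the loss on the term containing $(z-s_{i-1})^+$ is at least $2P_{i-1}>P_j$.

In both possible cases, the loss exceeds the prizes. ∎

**Lemma C.6.** *Every $\sigma\in\mathcal C\cap X(Z)$ other than $\delta_p$ belongs to $N$.*

*Proof.* By Lemma C.4(b), no atom of $\sigma$ lies in the window of another. If $\sigma(p)>0$, then no atom has a score above $p$. The mean score is $p$ and $x$ is injective on $Z$, so $\sigma=\delta_p$. We may thus assume $\sigma(p)=0$. For $i<j$, the point $s_j$ lies in the window of $s_i$, so at most one label has positive mass.

Suppose that $\sigma(s_j)>0$ and $\sigma$ fails $(j,a,b)\in T$. The points $r_1,\dots,r_{j-1}$ lie in the window of $s_j$ and carry no mass. So the garbling $\tau$ from Lemma C.3(a) is supported on $\{a,b,r_j,\dots,r_m\}$. In this set only $b$ has a window, and it contains none of the other points.

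By Lemma A.1(b), there is $\nu\preceq\sigma$ with $\nu^x=\tau$. By Lemma C.4(a), every $\nu'\in\mathrm{BR}(\nu)$ has $\nu'[g]=\tau[\Gamma]$. The laws $\tau$ and $\sigma^x$ agree on $W$, and all other atoms of $\sigma$ have scores at most $s_j$. Therefore
$$\nu'[g]-\sigma[g]\ \ge\ P_j\,\tau(b)-\gamma(s_j)\ \ge\ \kappa P_j-\gamma(s_j)>0 .$$
This contradicts $\sigma\in\mathcal C$. ∎

### C.5 The first mediator

Now fix $K\subset X$ with $\delta_p\in K$. Let $J=\{j:d(\mu_j,K)\le\eta\}$ and $Z_J=Z\setminus\{s_j:j\notin J\}$. Define
$$f(q)=f_0(q)-\Lambda\operatorname{dist}(q,Z_J),$$
where the distance is the Euclidean one in the simplex. For $j\in J$, we have
$$\hat\mu_j[f]=\hat\mu_j[f_0]>f_0(p)=f(p).$$

**Lemma C.7.** *If $\Lambda$ is large enough, the following hold for all $\sigma\in\mathcal C$.*

*(a) If $\sigma[f]\ge f(p)$, then $d(\sigma,K)<2\eta$.*

*(b) If $j\in J$, $\sigma\preceq\hat\mu_j$, and $\sigma[f]\ge\hat\mu_j[f]$, then $d(\sigma,\mu_j)<\rho$.*

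*Proof.* Suppose that (a), or (b) for a fixed $j$, has counterexamples $\sigma_\Lambda$ along a sequence $\Lambda\to\infty$. Let $\sigma$ be a limit point, which lies in $\mathcal C$ by Lemma A.2(b). In both cases,
$$\Lambda\,\sigma_\Lambda[\operatorname{dist}(\cdot,Z_J)]\le\sigma_\Lambda[f_0]-f_0(p).$$
The right side is bounded, so $\sigma\in X(Z_J)$ and $\sigma[f_0]\ge f_0(p)$. By Lemma C.6 and (2), either $\sigma=\delta_p$ or $d(\sigma,\mu_i)<\rho$ for some $i\in J$.

In case (a), either alternative gives $d(\sigma,K)<2\eta$, a contradiction. In case (b), we have $\sigma[f_0]\ge\hat\mu_j[f_0]>f_0(p)$, so $\sigma\ne\delta_p$. Since $\sigma\preceq\hat\mu_j$, (1) gives $i=j$. Thus $d(\sigma,\mu_j)<\rho$, again a contradiction. ∎

Fix such a $\Lambda$.

*Proof of Theorem 4.1.* Every $\sigma\in\mathcal M(f,g,h)$ lies in $\mathcal C$ and satisfies $\sigma[f]\ge f(p)$. By Lemma C.7(a), it is within $2\eta$ of $K$.

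Conversely, let $\mu\in K$. Choose $j$ with $d(\mu,\mu_j)\le\eta$, so that $j\in J$. By Lemmas C.5 and A.2(c), the experiment $\hat\mu_j$ has a garbling $\sigma\in\mathcal M(f,g,h)$ with $\sigma[f]\ge\hat\mu_j[f]$. By Lemma C.7(b), $d(\sigma,\mu)<\rho+\eta<2\eta$. ∎

*Proof of Theorem C.1.* Consider a sequence of $\varepsilon_k$-equilibria with $\varepsilon_k\to0$. In the $k$th one, take any history at which $M_2$ moves. Let $\alpha_k$ be the experiment she receives and $\sigma_k$ the resulting outcome. Suppose $\alpha_k\to\alpha$ and $\sigma_k\to\sigma$. We claim that $\sigma\in\mathcal C$, and that $\sigma=\hat\mu_j$ if $\alpha=\hat\mu_j$.

The outcome $\sigma_k$ is $\varepsilon_k$-optimal for $h$ among its own garblings, so $\sigma\in\mathcal M(h)$ by Lemma A.2(a). Also $\sigma\preceq\alpha$. For any $\nu\preceq\alpha$, Lemma A.1(a) lets $M_2$ deviate to experiments converging to $\nu$. By Lemma A.2(a), the replies of $M_3$ have a limit point $\nu'\in\mathrm{BR}(\nu)$. The deviations gain at most $\varepsilon_k$, so $\nu'[g]\le\sigma[g]$. This shows that $\sigma\in\mathcal C$. If $\alpha=\hat\mu_j$, taking $\nu=\hat\mu_j$ and applying Lemma C.5 gives first $\sigma[g]\ge\hat\mu_j[g]$ and then $\sigma=\hat\mu_j$. The claim is proved.

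Suppose (i) fails for every $\varepsilon>0$. Then there are $\varepsilon_k$-equilibria, with $\varepsilon_k\to0$, and policies of the sender whose outcomes $\sigma_k$ satisfy $d(\sigma_k,K)\ge2\eta$. Since $M_1$ can send a constant signal, $\sigma_k[f]\ge f(p)-\varepsilon_k$. By the claim, a limit point lies in $\mathcal C$. This contradicts Lemma C.7(a).

For (ii), fix $j\in J$. Suppose that, along a sequence of $\varepsilon_k$-equilibria with $\varepsilon_k\to0$, sending $\hat\mu_j$ leads to outcomes $\sigma_k$ with $d(\sigma_k,\mu_j)\ge\rho$. If $M_1$ forwarded the signal unchanged, the outcomes would converge to $\hat\mu_j$ by the claim. Hence a limit point $\sigma$ of $(\sigma_k)$ satisfies $\sigma[f]\ge\hat\mu_j[f]$. It also lies in $\mathcal C$ and is a garbling of $\hat\mu_j$. This contradicts Lemma C.7(b).

Since $J$ is finite, a single $\varepsilon$ works for (i) and for all $j\in J$. Given $\mu\in K$, take $\hat\mu=\hat\mu_j$ for a $j$ with $d(\mu,\mu_j)\le\eta$. Both $\hat\mu$ and the outcome are then within $\rho+\eta<2\eta$ of $\mu$. ∎
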